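# The systematic errors for which the Cash statistic is optimal: a Landau model for log-linear Poisson regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Systematic errors in count data can be described by a random Poisson mean in each bin, and their level is then measured from the Poisson best fit and the Cash statistic $C_{\min}$. This paper asks for which distributions of the error this practice is exactly optimal. The answer is a single two-parameter family built from the Landau distribution, whose compounding with the Poisson distribution gives Efron's double Poisson distribution.

For a constant model with $N\ge5$ bins and independent errors, the best fit and $C_{\min}$ are sufficient if and only if the errors share one distribution from this family. Exactly one member has any given mean and any given relative error $f\le\sqrt2$. For a log-linear model with $m$ parameters, a free normalization, a rational design, no bin fitted exactly and $N\ge3(m+1)$, we determine all independent errors against which the conditional Cash test is the most powerful similar test at every level. They are the members of the family with a common dispersion and log-linear scale parameters. For a fixed spectral shape with free normalization and $N\ge4$, Pearson's $\chi^2$ has this property against no independent, non-constant error. These results are exact at all count levels.

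*Keywords:* Astrostatistics; Regression; Poisson distribution; Parametric hypothesis tests; Measurement error model

## 1. Introduction: Systematic Errors and the Cash Statistic

A Poisson regression of a high-quality spectrum often gives a fit statistic that is too large, even though the model follows the data without visible trends. The excess is commonly ascribed to systematic errors. Bonamente, Chen & Zimmerman (2025, hereafter BCZ), following Bonamente (2023), describe these errors by replacing the mean of each bin with a random variable $M_i$. The method has been extended to nested components (Bonamente, Zimmerman & Chen 2025) and is reviewed in Bonamente (2026).

The method has three distinctive features. It keeps the ordinary Poisson fit. It measures the systematic error from one further number, the Cash (1979) statistic $C_{\min}$. It also fixes only the mean and variance of $M_i$, and leaves the shape of the distribution to the analyst.

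The first two features are adopted for convenience, and one expects them to discard information. The third suggests a question: *can the distribution of $M_i$ be chosen so that nothing is discarded?* The classical theory of overdispersion points the other way, since it leads to quadratic statistics of Pearson's type (Potthoff & Whittinghill 1966; Dean & Lawless 1989).

We show that for a constant model the choice is possible and unique, and that it comes from the distribution introduced by Landau (1944) for ionization losses. Under conditions on the design, the same family accounts for all the independent errors that make the Cash test optimal in a log-linear regression.

The data model and the test are defined in Sec. 2, and the Landau error in Sec. 3. The characterizations are stated in Sec. 4 and applied to hypothesis testing in Sec. 5, with conclusions in Sec. 6. Proofs are given in the Appendices.

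## 2. The Poisson regression and its fit statistic

### 2.1. The data model

Without systematic errors, the counts $y_1,\dots,y_N$ are independent Poisson variables with means

$$
\mu_i(\theta)=a_i\exp(x_i\cdot\theta),\qquad \theta\in\mathbb R^m. \tag{1}
$$

The known factors $a_i>0$ are arbitrary, and may contain the exposure, the effective area and any fixed spectral shape. The vectors $x_i$ span $\mathbb R^m$ and have first component 1, so the normalization is free. The *constant model* has $m=1$ and $a_i=1$.

With systematic errors, the counts are conditionally independent, with

$$
y_i\sim\mathrm{Poisson}(M_i), \tag{2}
$$

as in Sec. 4.1 of BCZ. The $M_i$ are non-negative and finite. Except in Theorem 2(b), they are independent and none is almost surely zero. They need not be identically distributed or have any moments. The relative error, when it exists, is $f_i=\sqrt{\mathrm{Var}(M_i)}/\mathrm E(M_i)$.

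### 2.2. The deviance

With the convention $0\ln0=0$, set

$$
c(n,\mu)=n\ln(n/\mu)-n+\mu,\qquad C_{\min}=2\inf_\theta\sum_i c(y_i,\mu_i(\theta)).
$$

This is the statistic measured from the data, with no randomization after the fit. The fit depends on the data only through $T=\sum_i y_ix_i$, and substitution of (1) gives

$$
C_{\min}=2\Phi(y)+K(T),\qquad \Phi(y)=\sum_i y_i\ln(y_i/a_i), \tag{3}
$$

for some function $K$.

### 2.3. The conditional test

A test is *similar* at level $\alpha$ if it rejects with probability $\alpha$ under (1) for every $\theta$. Since $T$ is complete and sufficient, this holds if and only if the test has conditional level $\alpha$ given each value of $T$ (Lehmann & Romano 2005, Sec. 4.3).

The *conditional Cash test* rejects for large $C_{\min}$ given $T$, and randomizes at the critical value to attain level $\alpha$. Its null distribution is the one approximated by McCullagh (1986) and Li et al. (2026).

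We call a conditional test **optimal against** $(M_i)$ if, for every $\alpha\in(0,1)$, no similar test of level $\alpha$ has greater power under (2).

## 3. A Landau model for systematic errors

### 3.1. Review of related models and results

Efron (1986) defined the double Poisson distribution by rescaling the deviance in the Poisson probability. The deviance is sufficient for its dispersion by construction, but the definition involves no random mean. Lindsay (1986) showed that reweighted infinitely divisible mixing distributions produce mixtures that are again exponential families. Gelfand & Dalal (1990) placed both constructions in one class and derived uniformly most powerful unbiased tests within it. Letac (2022) studied the Landau distribution as the dual of the Poisson family.

Theorem 1(a) below applies Lindsay's construction to the Landau distribution. We have not found the resulting identification with Efron's distribution in the literature, but it is a short step from these works. The main contribution of this paper is the converse, in Theorems 2–4.

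The standard optimality results for the deviance are asymptotic and concern error exponents (Hoeffding 1965; Quine & Robinson 1985). Those for quadratic statistics are local, in the limit of a vanishing error. The results below concern a fixed number of bins and an error of fixed size.

### 3.2. Proposed model: the Landau error

Let $L$ have the Landau distribution, normalized so that

$$
\mathrm E(e^{-tL})=t^t,\qquad t\ge0
$$

(Landau 1944; Letac 2022, Sec. 4.1). For $s>0$ put $W_s=s^{-s}e^{-sL}$, and put $W_0=1$. Then $\mathrm E(W_s^t)=t^{st}$, and

$$
A(z,s):=\mathrm E(e^{zW_s})=\sum_{n\ge0}\frac{z^nn^{sn}}{n!}. \tag{4}
$$

By Stirling's formula, for $z>0$ and $s\ge0$ this series converges exactly on

$$
\mathcal D=\{0\le s<1,\ z>0\}\cup\{s=1,\ 0<z<1/e\}.
$$

For $(z,s)\in\mathcal D$, the **Landau error** $G(z,s)$ is the distribution

$$
P(M\in du)=\frac{e^u}{A(z,s)}\,P(zW_s\in du). \tag{5}
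$$

We call $z$ the scale parameter and $s$ the dispersion. When $s=0$, $M=z$ and there is no systematic error. When $s<1$, it is convenient to define $\lambda$ and $\kappa$ by

$$
z=e^{-s}\lambda^{1-s},\qquad \kappa=\frac{s}{1-s}.
$$

**Theorem 1.**

*(a) If $M\sim G(z,s)$ and $y\sim\mathrm{Poisson}(M)$, then $P(y=n)=z^nn^{sn}/(n!\,A(z,s))$. For $s<1$ this is the normalized double Poisson distribution,*

$$
P(y=n)=\frac{1}{Z(\lambda,s)}\,\frac{n^ne^{-n}}{n!}\,e^{-(1-s)c(n,\lambda)}, \tag{6}
$$

*where $Z(\lambda,s)=e^{-(1-s)\lambda}A(z,s)$.*

*(b) For every $\mu>0$ and $0\le f\le\sqrt2$, exactly one Landau error has mean $\mu$ and relative error $f$.*

The Landau errors can therefore meet the two moment conditions of BCZ at any count level. At $s=1$, the distribution of the counts is the tilted Stirling-ratio distribution used in data compression by Yang & Barron (2017).

### 3.3. The large-count regime

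**Proposition 1.** *Let $\tau=(1-s)\lambda\to\infty$. Uniformly in $0\le s<1$,*

$$
\begin{aligned}
Z(\lambda,s)&=(1-s)^{-1/2}\,[1+O(\tau^{-1})],\\
\mathrm E(M)&=\lambda\,[1+O(\tau^{-2})],\\
\mathrm{Var}(y)&=(1+\kappa)\lambda\,[1+O(\tau^{-1})],
\end{aligned}
\tag{7}
$$

*and $y$ is asymptotically normal. If also $s\tau\to\infty$, then $\mathrm{Var}(M)\sim\kappa\lambda$ and $(M-\lambda)/\sqrt{\kappa\lambda}$ converges in distribution to $N(0,1)$.*

For fixed $s$, the first line of (7) and these moments were given by Efron (1986). In terms of the leading-order values $\sigma^2=\kappa\lambda$ and $f=\sigma/\lambda$, one has $1/(s\tau)=(f+1/\sigma)^2$. The Landau error is thus close to normal when it is small relative to the mean but large compared with one count.

## 4. The errors for which the fit statistic is optimal

### 4.1. Sufficiency for the constant model

For the constant model, the best fit $\hat\mu$ is the sample mean. We call the pair $(\hat\mu,C_{\min})$ **lossless** if the conditional distribution of the counts, given this pair, is the same under (2) as for pure Poisson data. Equivalently, the pair is sufficient for the family made up of both descriptions.

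**Theorem 2.** *Consider the constant model.*

*(a) Let $N\ge5$ and let the $M_i$ be independent. The pair $(\hat\mu,C_{\min})$ is lossless if and only if all the $M_i$ have the same distribution $G(z,s)$, for some $(z,s)\in\mathcal D$.*

*(b) Let $M_1,M_2,\dots$ be an infinite sequence with arbitrary dependence. The pair is lossless for every $N$ if and only if, conditionally on a random $(z,s)$, the $M_i$ are independent with distribution $G(z,s)$. Here the value $z=0$, meaning $M_i=0$, is also allowed.*

Together with Theorem 1(b), this answers the question of Sec. 1. **For a constant model with $N\ge5$, each mean and each relative error $f\le\sqrt2$ admit exactly one distribution of independent errors for which the best fit and the Cash statistic lose nothing.**

The mechanism can be seen in the datasets $(4,1,1,1,1)$ and $(2,2,2,2,0)$, which have the same mean and the same $C_{\min}$. For Poisson data, the ratio of their probabilities is $2/3$. A Landau error multiplies this ratio by $4^{4s}/2^{8s}=1$. A gamma error of shape $r=1/f^2\ge1$ multiplies it by $r(r+2)(r+3)/(r+1)^3>1$, and so leaves a trace that $C_{\min}$ misses.

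Some lower bound on $N$ is needed. For $N=2$ the pair determines the unordered counts, and is lossless for any identically distributed errors.

### 4.2. The most powerful test in a regression

For the general model (1), we use the following condition.

**Condition (R).** The $x_i$ have rational components, they still span $\mathbb R^m$ after any one of them is removed, and $N\ge3(m+1)$.

The spanning requirement says that no bin is fitted exactly by design. The condition holds for any fixed spectral shape with free normalization and $N\ge6$. With enough bins, it also holds for step functions and for exponentials of polynomials on a uniform grid.

**Theorem 3.** *Assume (R), and let the $M_i$ be independent. The conditional Cash test is optimal against $(M_i)$ if and only if there are $s\in[0,1]$ and $\beta\in\mathbb R^m$ such that, for every $i$,*

$$
M_i\sim G(z_i,s),\qquad z_i=a_i^{1-s}\exp(x_i\cdot\beta),\qquad (z_i,s)\in\mathcal D. \tag{8}
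$$

*The "if" part does not require (R).*

For $s<1$, condition (8) says that $\lambda_i=\mu_i(\theta)$ for some $\theta$. Optimality thus fixes the shape of each error and also the way its size varies across the spectrum. By Proposition 1, at large counts,

$$
\mathrm{Var}(M_i)\simeq\kappa\lambda_i,\qquad f_i\simeq\sqrt{\kappa/\lambda_i}. \tag{9}
$$

It is the parameters $\lambda_i$ that follow the model in (8). The means $\mathrm E(M_i)$ also follow it exactly for constant and step models with $a_i=1$. In general they follow it up to the relative error $O(\tau^{-2})$ in (7). At low counts the difference matters, since $\mathrm E(M)\sim e^{-s}\lambda^{1-s}$ as $\lambda\to0$. In that regime, the alternative against which the Cash test is optimal also flattens the spectrum.

### 4.3. Comparison with Pearson's statistic

The power divergences of Cressie & Read (1984) are

$$
D_\gamma=\frac{2}{\gamma(\gamma+1)}\sum_i y_i\left[(y_i/\hat\mu_i)^\gamma-1\right],\qquad \gamma>-1,
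$$

where empty bins contribute zero. They include Pearson's $\chi^2$ at $\gamma=1$, and $C_{\min}$ as the limit at $\gamma=0$.

**Theorem 4.** *Let $m=1$ and $N\ge4$, with arbitrary $a_i>0$. There are independent errors, not all constant, against which the conditional test based on $D_\gamma$ is optimal, if and only if $\gamma\le0$.*

The Cash statistic is therefore the last member of this family that is exactly optimal against some systematic error. Pearson's statistic is not, and neither is the value $\gamma=2/3$ recommended by Cressie & Read. This agrees with the local theory of Sec. 3.1, which concerns only the limit of a vanishing error.

## 5. Methods of hypothesis testing

### 5.1. Testing a known level of systematic errors

Under (8), the likelihood ratio to pure Poisson data is proportional to $\exp(s\Phi+T\cdot\beta)$; see App. C.1. Hence $(T,C_{\min})$ is sufficient for $(\beta,s)$, and

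$$
P_s(y\mid T)=\frac{e^{sC_{\min}(y)/2}}{\mathrm E_0(e^{sC_{\min}/2}\mid T)}\,P_0(y\mid T). \tag{10}
$$

The distribution of $C_{\min}$ with Landau errors is thus an exact reweighting of its distribution without them, for every $N$ and at every count level.

To test a stated level $s\le s_0$ against $s>s_0$, where $0<s_0<1$, one rejects for large $C_{\min}$ using (10) at $s=s_0$. Within the family (8) with $s<1$, this test is uniformly most powerful unbiased. This follows from the standard result for one natural parameter of an exponential family (Lehmann & Romano 2005, Theorem 4.4.1), as in Gelfand & Dalal (1990).

### 5.2. Estimate of the level from the data

By (10), the conditional likelihood equation for $s$ is

$$
\mathrm E_s(C_{\min}\mid T)=c_{\min},
$$

where $c_{\min}$ is the measured value. BCZ estimate the systematic error by equating the measured statistic to its expectation. For Landau errors, the conditional form of their rule is therefore a maximum-likelihood equation.

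Now fix $N$ and $s<1$, and let the normalization grow. By Proposition 1, the residuals $(y_i-\lambda_i)/\sqrt{\lambda_i}$ converge to independent $N(0,1+\kappa)$ variables. The usual quadratic expansion then gives

$$
C_{\min}\overset{d}{\to}(1+\kappa)\,\chi^2(\nu),\qquad \nu=N-m. \tag{11}
$$

Relative to $\chi^2(\nu)$, the mean increases by $\nu\kappa$ and the variance by $4\nu\kappa+2\nu\kappa^2$. These are the large-count bias and overdispersion parameters of BCZ for normal errors with $\mu_if_i^2=\kappa$, with $\nu$ in place of $N$.

### 5.3. A case study

For the quasar 1ES 1553+113, BCZ report $c_{\min}=1862.7$ with $\nu=1478$, and about 742 counts per bin. We apply the approximation (11) to these published values. This is only an illustration, since their model need not have the form (1).

The result is

$$
\hat s=1-\nu/c_{\min}=0.207\pm0.029,\qquad \hat\kappa=0.260,
$$

at 68% confidence. At the average count, (9) gives $f=0.0187\pm0.0017$, in agreement with the value $0.018\pm0.002$ quoted by Bonamente (2026). Here $\tau\simeq590$ and $s\tau\simeq120$, so the data are in the near-normal regime of Proposition 1.

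The two descriptions differ across the spectrum. The Landau error falls from 4.8% in the faintest bin (114 counts) to 1.4% in the brightest (1337 counts), whereas BCZ assume a constant $f$.

## 6. Discussion and Conclusions

For one family of systematic errors, it is exactly right to keep the Poisson fit and to read the size of the error from $C_{\min}$. Under the conditions of Theorems 2 and 3, there is no other such family. Its members can match any mean and any relative error up to $\sqrt2$, and they are close to normal in the regime of typical grating spectra. They also give a physical description, as Poisson counts with a random mean, to the overdispersed double Poisson distribution.

The results describe when the Cash statistic is optimal, and do not imply that real calibration errors have the Landau form. In particular, (9) shows that the optimal error has a variance proportional to the mean at large counts. An error that is a constant fraction of a strongly varying spectrum is of a different kind.

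Three matters are not settled here. Theorem 2(a) leaves open $N=3$ and $4$. Theorems 3 and 4 concern optimality at all levels together, and say nothing about a single level. Finally, the converse in Theorem 3 does not cover non-linear models or irrational designs. Some restriction on the design is unavoidable, because for generic real $x_i$ with $m\ge2$ the statistic $T$ determines all the counts, and every similar test is trivial.

## Appendix A. Compounding formulas and the Landau error

### A.1. General formulas

Let $M$ have distribution $G$, not concentrated at zero. Define

$$
p(n)=\frac{\mathrm E(e^{-M}M^n)}{n!}>0,\qquad h(n)=\ln\frac{n!\,p(n)}{p(0)}.
$$

Then $e^{h(n)}$ is the $n$th moment of the probability distribution proportional to $e^{-u}G(du)$. We use four facts.

1. We have $h(0)=0$, and $h$ is convex on the integers by the Cauchy–Schwarz inequality. Hence $h(n)/n$ is non-decreasing. Also $h(2)>2h(1)$ unless $M$ is constant.
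2. Since $p(n)\le1$, we have $nh(1)\le h(n)\le\ln n!-\ln p(0)$.
3. The function $h$ determines $G$. Indeed, it determines $p$, and $\sum_np(n)(1-t)^n=\mathrm E(e^{-tM})$ for $0\le t\le1$.
4. If $h(n)=sn\ln n+n\ln z$ with $s\ge0$, then $(z,s)\in\mathcal D$ and $G=G(z,s)$. The first assertion holds because $p$ is summable. The second follows from fact 3 and Theorem 1(a).

### A.2. Proof of Theorem 1

(a) The factor $e^u$ in (5) cancels the Poisson factor $e^{-u}$, so

$$
p(n)=\frac{\mathrm E[(zW_s)^n]}{n!\,A(z,s)}=\frac{z^nn^{sn}}{n!\,A(z,s)}.
$$

Substituting $z=e^{-s}\lambda^{1-s}$ gives (6).

(b) We have $\mathrm E(M)=\mathrm E(y)$ and $\mathrm{Var}(M)=\mathrm{Var}(y)-\mathrm E(y)$. These moments are continuous on $\mathcal D$, by dominated convergence. For fixed $s$ the mean is strictly increasing in $z$, because its derivative in $\ln z$ is $\mathrm{Var}(y)$. For $s<1$ it ranges over $(0,\infty)$, since (4) is an entire series with positive coefficients.

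For $s=1$, write $z=we^{-w}$ with $0<w<1$. Then $A=1/(1-w)$ (Corless et al. 1996), and differentiation gives

$$
\mathrm E(y)=\frac{w}{(1-w)^2},\qquad \mathrm{Var}(y)=\frac{w(1+w)}{(1-w)^4},\qquad f^2=3-w>2.
$$

Thus, for each $s\in[0,1]$, a unique $z(s)$ gives mean $\mu$. It is continuous in $s$, by strict monotonicity in $z$ and because $\mathcal D$ is relatively open in $[0,1]\times(0,\infty)$. Along this curve, $f$ passes continuously from 0 to a value above $\sqrt2$.

It remains to show that $f$ is strictly increasing along the curve. Let $s<s'$, with count distributions $p$ and $p'$. The function $\ln(p'/p)$ is convex and tends to $+\infty$. So the set where $p'<p$ is a non-empty integer interval $[j,k]$, and

$$
\sum_n\left(n-j+\tfrac12\right)\left(n-k-\tfrac12\right)[p'(n)-p(n)]>0.
$$

The two distributions have equal means, so this sum is the difference of their variances. ∎

### A.3. Proof of Proposition 1

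Put $\phi(u)=u\ln u-u+1$ and $b(n)=n^ne^{-n}/n!$. For $k=0,1,2$, let

$$
J_k=\sum_n b(n)\,(n/\lambda-1)^k\,e^{-\tau\phi(n/\lambda)}.
$$

By (6), $Z=J_0$ and $\mathrm E[(y/\lambda-1)^k]=J_k/J_0$. Note that $\lambda\ge\tau$.

Let $\psi$ be a fixed smooth cutoff, equal to 1 on $[3/4,5/4]$ and supported in $[1/2,3/2]$. Since $b(n)\le(2\pi n)^{-1/2}$ for $n\ge1$, the terms with $|n/\lambda-1|>1/4$ contribute $O(\sqrt\lambda\,e^{-\epsilon\tau})$ for some $\epsilon>0$. In the other terms we use

$$
b(n)=(2\pi n)^{-1/2}\left[1-\frac1{12n}+O(n^{-2})\right].
$$

Define

$$
F_k(u)=\psi(u)\,u^{-1/2}\left(1-\frac{1}{12\lambda u}\right)(u-1)^k\,e^{-\tau\phi(u)}.
$$

The fifth derivative of $F_k$ has $L^1$ norm $O(\tau^{5/2})$. By Poisson summation, $\lambda^{-1}\sum_nF_k(n/\lambda)$ therefore differs from $\int F_k$ by $O(\tau^{5/2}\lambda^{-5})$. Altogether,

$$
J_k=\sqrt{\lambda/2\pi}\left[\int F_k(u)\,du+O(\tau^{-5/2})\right].
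$$

We apply Laplace's method, with $\phi(1+v)=v^2/2-v^3/6+O(v^4)$ and $(1+v)^{-1/2}=1-v/2+O(v^2)$. In units of $\sqrt{2\pi/\tau}$, the integrals for $k=0$ and $k=2$ are $1+O(\tau^{-1})$ and $\tau^{-1}+O(\tau^{-2})$.

For $k=1$, the leading term is the mean of $-v^2/2+\tau v^4/6$ for $v\sim N(0,1/\tau)$, which is zero. The next term is $O(\tau^{-2})$, and the part containing $1/(12\lambda u)$ is $O(\lambda^{-1}\tau^{-1})$. This proves (7), and hence

$$
\mathrm{Var}(M)=\kappa\lambda\left[1+O\!\left(\frac1{s\tau}\right)\right].
$$

The same expansions in (6) give the normal density of variance $\lambda^2/\tau$, uniformly for bounded values of $\sqrt\tau(n/\lambda-1)$. Hence $\sqrt\tau(y/\lambda-1)\to N(0,1)$.

Suppose now that $s\tau\to\infty$. By (5), for $n\ge1$ and $t>-n$,

$$
\mathrm E(M^t\mid y=n)=\frac{z^t(n+t)^{s(n+t)}}{n^{sn}},
$$

which is equivalent to

$$
\ln\mathrm E[(M/\lambda)^t\mid y=n]=st\ln(n/\lambda)+sn\,\phi(1+t/n).
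$$

For $y\ge1$, write $\ln(M/\lambda)=s\ln(y/\lambda)+\sqrt{s/y}\,U$. The conditional cumulant generating function of $U$ is $sn\,\phi(1+t/\sqrt{sn})$, which tends to $t^2/2$ as $sn\to\infty$. Since $sy\to\infty$ in probability, $U$ is asymptotically standard normal and independent of $\sqrt\tau(y/\lambda-1)$. Therefore

$$
\sqrt{\tau/s}\,\ln(M/\lambda)=\sqrt s\,\sqrt\tau\ln(y/\lambda)+\sqrt{(1-s)\lambda/y}\;U\ \overset{d}{\to}\ N(0,1).
$$

Finally, $s/\tau\to0$ and $\lambda^2s/\tau=\kappa\lambda$, which gives the limit for $M$. ∎

## Appendix B. Proof of Theorem 2

Call two vectors of counts *matched* if they have the same values of $\sum y_i$ and $\sum y_i\ln y_i$. Losslessness means that

$$
\pi_N(y)=\mathrm E\prod_{i=1}^Ne^{-M_i}M_i^{y_i}
$$

takes equal values on matched vectors. The "if" parts of (a) and (b) follow at once from Theorem 1(a).

### B.1. Independent errors

Let $h_i$ correspond to $M_i$ as in App. A.1. Losslessness says that $\sum_ih_i(y_i)$ is equal on matched vectors. Moving a single non-zero count between bins shows that all the $h_i$ equal one function $h$.

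For positive integers $k,a,b$, consider the vectors

$$
\begin{gathered}
\big((k+1)(a+b),\ a,\ ka,\ b,\ kb\big),\\
\big(a+b,\ k(a+b),\ (k+1)a,\ (k+1)b,\ 0\big),
\end{gathered}
\tag{12}
$$

padded with zeros if $N>5$. They have the same sum. For any function $g$ with $g(0)=0$, put

$$
R_kg(n)=g((k+1)n)-g(kn)-g(n).
$$

The values of $\sum g(y_i)$ on the two vectors differ by $R_kg(a+b)-R_kg(a)-R_kg(b)$. For $g(n)=n\ln n$, the function $R_kg$ is proportional to $n$. So the vectors (12) are matched. The case $k=a=b=1$ is the classical pair of equal-entropy distributions of Meshalkin (1959).

It follows that $R_kh$ is additive, so $R_kh(n)=n\,R_kh(1)$. Summing over $k=1,\dots,j-1$ gives

$$
h(jn)-jh(n)=n\,[h(j)-jh(1)].
$$

Thus $\ell(n)=h(n)/n-h(1)$ satisfies

$$
\ell(jn)=\ell(j)+\ell(n).
$$

By fact 1, $\ell$ is also non-decreasing. Such a function is a multiple of the logarithm, by the easy case of a theorem of Erdős (1946). Explicitly, $2^k\le n^j<2^{k+1}$ implies $k\,\ell(2)\le j\,\ell(n)\le(k+1)\ell(2)$. Letting $j\to\infty$ gives $\ell(n)=s\ln n$, with $s=\ell(2)/\ln2\ge0$. Fact 4 completes the proof of (a).

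### B.2. Dependent errors

The argument follows the pattern of the extensions of de Finetti's theorem by Freedman (1962). Permuted vectors are matched, so the counts are exchangeable. Their joint generating function determines the joint Laplace transform of the $M_i$, which are therefore exchangeable too. By de Finetti's theorem, the $M_i$ are conditionally independent with a common random distribution $G$.

For $y\in\{0,1,\dots\}^5$, define the bounded random variable

$$
Q(y)=\prod_{i=1}^5\int e^{-u}u^{y_i}\,G(du).
$$

If $y$ and $y'$ are matched, so are the concatenations $(y,y)$, $(y,y')$ and $(y',y')$. Hence

$$
\mathrm E[Q(y)-Q(y')]^2=\pi_{10}(y,y)-2\pi_{10}(y,y')+\pi_{10}(y',y')=0.
$$

There are only countably many matched pairs. So almost surely $G$ is either concentrated at zero or satisfies the hypothesis of (a) with $N=5$. ∎

## Appendix C. Proofs of Theorems 3 and 4

### C.1. Reduction to an ordering

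Given $T$, the counts take finitely many values, because $T$ fixes their sum. On this finite set, the likelihood ratio of (2) to (1) is proportional to $e^{H(y)}$, where

$$
H(y)=\sum_i\left[h_i(y_i)-y_i\ln a_i\right].
$$

Under (8), $H=s\Phi+T\cdot\beta$. Equation (3) and the Neyman–Pearson lemma, applied for each value of $T$, then prove the "if" part of Theorem 3.

Conversely, suppose that the conditional test based on a statistic $\Psi$ is optimal. Then

$$
T(y)=T(y'),\quad \Psi(y)<\Psi(y')\quad\Longrightarrow\quad H(y)\le H(y'). \tag{13}
$$

To see this, take $\alpha=P_0(\Psi\ge\Psi(y')\mid T=T(y))$, which lies in $(0,1)$. The test rejects at $y'$ and accepts at $y$. Moving a small amount of null rejection probability from $y'$ to $y$ keeps the test similar. If $H(y)>H(y')$, it also increases the power, which is impossible.

### C.2. A lemma on three sets

**Lemma.** *Let $S_1,S_2,S_3\subset\mathbb R^2$ each contain the origin, be symmetric about it, and have first coordinates dense in $\mathbb R$. Suppose that, for all $(u_k,w_k)\in S_k$,*

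$$
u_1+u_2+u_3>0\quad\Longrightarrow\quad w_1+w_2+w_3\ge0.
$$

*Then all three sets lie on one line $w=su$, with $s\ge0$.*

*Proof.* Let $S$ be the union of the sets, and take $(u,w),(u',w')\in S$ with $u<u'$. These points come from at most two of the sets. In a remaining set, choose $(u'',w'')$ with $u<u''<u'$. Applying the hypothesis twice, with symmetry and the origin, gives $w\le w''\le w'$.

Hence $F(x)=\sup\{w:(u,w)\in S,\ u<x\}$ is finite and non-decreasing. Moreover, $w\to F(x)$ along any sequence in $S$ for which $u$ tends to $x$ strictly from below.

Given $x_1$ and $x_2$, take such sequences in $S_1$, $S_2$ and $S_3$, tending to $x_1$, $x_2$ and $x_1+x_2$. By density, we can arrange $u_3>u_1+u_2$ throughout, which gives $F(x_1+x_2)\ge F(x_1)+F(x_2)$. We can instead arrange $u_3<u_1+u_2$, which gives the reverse inequality.

So $F$ is additive and monotone, and $F(x)=sx$ with $s\ge0$. Every $(u,w)\in S$ satisfies $F(u)\le w\le F(u+\epsilon)$ for all $\epsilon>0$, so $w=su$. ∎

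### C.3. The converse in Theorem 3

Assume (R) and optimality, so that (13) holds with $\Psi=\Phi$. A *block* is a set of $m+1$ bins. A *relation* is a non-zero integer vector $v$ with $\sum_iv_ix_i=0$. Every block supports a relation, because the $x_i$ are rational. Every relation has $\sum_iv_i=0$, because the normalization is free.

For a block $B$, let $S_B$ be the set of points

$$
\big(\Phi(y')-\Phi(y),\ H(y')-H(y)\big),
$$

where $y$ and $y'$ are supported in $B$ and $T(y)=T(y')$. This set is symmetric and contains the origin.

Its first coordinates are dense. Take a relation $v$ supported in $B$, and numbers $r_i>0$. For $i\in B$, put $y_i=\lfloor tr_i\rfloor$ and $y'_i=y_i+v_i$. As $t\to\infty$,

$$
\Phi(y')-\Phi(y)\to\sum_iv_i\ln(r_i/a_i),
$$

and this limit can be any real number.

Changes made in disjoint blocks add. By (13), the Lemma therefore applies to any three disjoint blocks. Since $N\ge3(m+1)$, every pair of disjoint blocks belongs to such a triple, and any two blocks are both disjoint from some third block. Hence all the $S_B$ lie on one line, of slope $s\ge0$.

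Define

$$
g_i(n)=h_i(n)-n\ln a_i-sn\ln(n/a_i).
$$

We have shown that every relation $v$ supported in a block satisfies

$$
\sum_i\left[g_i(y_i+v_i)-g_i(y_i)\right]=0 \tag{14}
$$

whenever all the arguments are non-negative.

Fix $i$. By (R), $x_i$ is a rational combination of at most $m$ other vectors, so some such relation has $v_i=d>0$. Varying $y_i$ alone in (14) shows that $g_i(n+d)-g_i(n)$ is constant for $n\ge0$. The second difference of $g_i$ is therefore periodic, and sums to zero over a period.

On the other hand, $h_i$ is convex, and the second difference of $n\ln n$ tends to zero. So the second difference of $g_i$ has a non-negative lower limit. A periodic sequence with this property is non-negative, and one that also sums to zero vanishes. Thus $g_i(n)=b_in$ for some $b_i$.

Now (14) reads $\sum_iv_ib_i=0$. Choose $m$ of the $x_i$ that form a basis, and define $\beta$ by $b_i=x_i\cdot\beta$ for these bins. Each other bin forms a block with the basis, and its relation gives $b_i=x_i\cdot\beta$ as well. Therefore

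$$
h_i(n)=sn\ln n+n\left[(1-s)\ln a_i+x_i\cdot\beta\right],
$$

and fact 4 gives (8). ∎

### C.4. Proof of Theorem 4

The case $\gamma=0$ follows from the "if" part of Theorem 3. Let $\gamma\ne0$. Since $\hat\mu_i=a_iT/\sum_ja_j$, for given $T>0$ the statistic $D_\gamma$ is a strictly increasing function of

$$
\Psi(y)=\gamma^{-1}\sum_ia_i^{-\gamma}y_i^{1+\gamma}.
$$

*The case $-1<\gamma<0$.* Let $V_i$ be positive stable variables with $\mathrm E(e^{-tV_i})=\exp(-a_i^{-\gamma}t^{1+\gamma})$. Let $M_i$ have the distribution of the bounded variable $a_ie^{-V_i}$, reweighted by $e^u$ as in (5). Then $H=|\gamma|\Psi$, and the test is optimal.

*The case $\gamma>0$.* Suppose that the test is optimal. After relabelling, assume that $M_3$ is not constant. By fact 1, $H$ is not constant on the three configurations $(2,0)$, $(1,1)$ and $(0,2)$ of bins 3 and 4. So some change in these bins preserves their total and raises $H$ by an amount $\delta>0$. Let it change $\Psi$ by $\eta$.

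Combine the reverse of this change with a change in bins 1 and 2. By (13), any change in bins 1 and 2 that preserves their total and has $\Delta\Psi>\eta$ must have $\Delta H\ge\delta$.

Fix $\rho$ with $\max\{0,(1-\gamma)/2\}<\rho<1/2$. For large $R$, put $j=\lceil R^\rho\rceil$, and let $y_i=\lfloor a_it\rfloor$ for $i=1,2$, where $R\le t\le2R$. At this point the two partial derivatives of $\Psi$ differ by $O(R^{\gamma-1})$. Within distance $j$ of it, the second derivatives are positive and of exact order $R^{\gamma-1}$. Both changes $\pm(j,-j)$ therefore have

$$
\Delta\Psi\ge c_1j^2R^{\gamma-1}-c_2jR^{\gamma-1}\to\infty,
$$

uniformly in $t$, with constants $c_1,c_2>0$. For large $R$, each of them has $\Delta H\ge\delta$. Adding the two inequalities gives

$$
\sum_{i=1}^2\left[h_i(y_i+j)-2h_i(y_i)+h_i(y_i-j)\right]\ge2\delta.
$$

The increments $d_i(n)=h_i(n+1)-h_i(n)$ are non-decreasing, so

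$$
\sum_{i=1}^2\left[d_i(y_i+j)-d_i(y_i-j)\right]\ge\frac{2\delta}{j}.
$$

Take values of $t$ spaced by $(2j+1)/\min(a_1,a_2)$. Their number is of order $R/j$, and for each $i$ the intervals $[y_i-j,y_i+j]$ are disjoint. Summing over them, the total increase of $d_1$ and $d_2$ over arguments of size $O(R)$ is at least a positive multiple of $R^{1-2\rho}$.

However, facts 1 and 2 give

$$
d_i(0)\le d_i(n)\le\frac{h_i(2n)-h_i(n)}{n}=O(\ln n).
$$

Since $\rho<1/2$, this is a contradiction. ∎
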